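\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}

\title{\bf Exact Discretization of Causal Models:\\ A Graphical Threshold for Zero Coarsening Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Binning continuous variables turns a causal identification formula into a finite sum, but usually changes its value. We determine when this coarsening bias can be made exactly zero throughout a causal model. We consider an arbitrary DAG whose variables are discrete or take values in cubes, with positive smooth conditional densities. A discretization is exact if the binned variables follow a finite model on the same graph under every edge intervention. To each continuous vertex $v$, of dimension $d_v$, we attach a number $\kappa_v$ read from the graph and the sizes of the discrete state spaces. If $d_v>\kappa_v$ at every continuous vertex, a residual (Baire-generic) set of models has exact discretizations with finitely many, arbitrarily small bins. This covers graphs in which continuous variables are adjacent. If the inequality fails at $v$, then for an open dense set of models every sufficiently fine discretization with $K_v$ bins at $v$ has error at least of order $K_v^{-2/d_v}$, the order attained by a regular grid. On polytrees, the same threshold decides generically whether the Markov property can survive fine binning. Exact bins depend on the model. Above the threshold, when no variable is hidden and the densities can be estimated uniformly at rate $n^{-1/4}$, we learn bins of bounded complexity for which the naive plug-in estimator is root-$n$ consistent for interventions on discrete variables.
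\end{abstract}

\section{Introduction}

Identification formulas for total, mediated and path-specific effects integrate regressions against conditional densities \citep{pearl,tian,shpitser}. When the variables are continuous, analysts often bin them and evaluate the formula on the resulting contingency table. This would be justified if the binned variables obeyed the causal graph assumed for the original ones. Usually they do not, because variation inside a bin carries dependence that the bin label cannot block.

Most theory measures the resulting error. \citet{cochran} computed the fraction of confounding bias removed by a few strata. For mediation and front-door functionals, \citet{ou} bound the error by the bin width and give a correction whose error is bounded by the squared width. They also express the error through within-bin covariances between an outcome regression and a density ratio. These covariances vanish if one of the two functions is constant in each bin, and \citet{liu} gives analogous conditions for confounders. Such conditions require step functions. They leave open whether bins can be shaped so that the covariances vanish in a smooth model, and whether this can be done at all vertices together.

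Several lines of work are close to this question. \citet{damour} use a zero-covariance condition to construct real-valued deconfounding scores for Gaussian covariates. \citet{brumberg} split strata to improve balance in a sample, and \citet{friedman} choose bins while fitting a Bayesian network. The causal abstraction literature defines when a coarse model agrees with a fine one under interventions \citep{chalupka,rubenstein}, and our definition of exactness is of that kind. When all observed variables are finite, hidden variables can be replaced by new finite ones \citep{rosset}, but this does not bin an observed variable. \citet{wu} exactly discretize probabilistic programs that compare continuous values with finitely many constants. To our knowledge, none of this work determines which graphs admit exact discretizations of smooth models.

We answer that question for every DAG, for generic positive smooth densities and fine bins. The answer is one inequality at each continuous vertex (Theorem~\ref{thm:main}). When all the inequalities hold, finitely many bins give zero error. When one fails, no shape of small bins improves on the order of a regular grid. The main difficulty is that continuous variables may share a conditional density. Refining one of them then creates new constraints on the others, so they cannot be treated one at a time. We solve the joint problem for polynomial densities, perturb the solution to a nondegenerate one, and show that nondegenerate solutions persist. The converse rests on a dimension count for within-bin covariance matrices. Section~\ref{sec:est} shows how suitable bins can be learned when all variables are observed.

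\section{Target estimands}

Let $\mathcal G$ be a DAG with finite vertex set $V$. Each variable $X_v$ is either \emph{discrete}, with $n_v\ge2$ states, or \emph{continuous}, with values in $[0,1]^{d_v}$. Some variables may be hidden. A \emph{model} is a collection $Q=\{f_j(x_j\mid x_{\pa(j)}):j\in V\}$ of strictly positive conditional densities that are $C^\infty$ in their continuous arguments. We call $f_j$ a \emph{mechanism}. Integrals over discrete coordinates are sums. With the $C^\infty$ topology, the set $\mathcal Q$ of models is a Baire space. A subset is \emph{residual} if it contains a countable intersection of open dense sets.

An \emph{edge intervention} $\sigma$ selects some edges $u\to j$ and assigns a level to each \citep{edge}. The mechanism $f_j$ then receives that level in place of $X_u$. Write $P^\sigma$ for the resulting law; selecting no edge gives the observational law $P$. We call $\sigma$ \emph{discrete} if all selected edges leave discrete vertices.

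Ordinary interventions assign one level to all edges leaving a vertex, and mediation uses different levels. For example, take a discrete covariate $C$, binary $A$ and $Y$, a continuous mediator $M$, and $\mu(m,a,c)=\mathbb E(Y\mid m,a,c)$. The mediation functional
\[
\psi(Q)=\sum_c p(c)\int \mu(m,a_1,c)\,f_M(m\mid a_0,c)\,dm
\]
is the mean of $Y$ when $A\to M$ is assigned $a_0$ and $A\to Y$ is assigned $a_1$.

\section{Coarsened estimands}

A \emph{discretization} $h$ partitions the cube of each continuous vertex $v$ into $K_v<\infty$ Borel bins $B_{v,k}$ of positive volume. It leaves the discrete variables unchanged. Its \emph{mesh} is the largest bin diameter, and a \emph{cell} is a joint value of $h(X)$.

A \emph{coarsened model} is a triple $\mathcal M=(h,\rho,\widetilde Q)$. Here $\widetilde Q$ is a finite-state model on $\mathcal G$ for $h(X)$, and $\rho_{v,k}$ is a probability law on $B_{v,k}$. The level of an edge leaving a continuous vertex $v$ is a bin index $k$. In the original model, the receiving mechanism is then given an independent draw from $\rho_{v,k}$. The \emph{coarsening error} is
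\[
\Delta(\mathcal M)=\max_\sigma\big\|P^\sigma\circ h^{-1}-\widetilde P^\sigma\big\|_1 ,
\]
where $\widetilde P^\sigma$ is computed from $\widetilde Q$. We call $h$ \emph{exact} if $\Delta(h,\rho,\widetilde Q)=0$ for some $\rho$ and $\widetilde Q$.

\begin{lemma}\label{lem:basic}
(i) Let $h$ be exact, $\sigma$ discrete, and $Y$ a set of discrete variables. Suppose a formula recovers the law of $Y$ under $\sigma$ from the law of the observed variables in every positive finite-state model on $\mathcal G$. Applied to the binned observed variables, it returns the law of $Y$ under $P^\sigma$.

(ii) For every $Q\in\mathcal Q$, the regular grid of side $w$ admits a coarsened model with $\Delta=O(w^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. By (i), an exact discretization removes the coarsening bias from all back-door, front-door, mediation and path-specific formulas with discrete treatments and outcomes. Part (ii) is the midpoint rule. It uses smoothness of every mechanism, whereas the first-order bound of \citet{ou} uses only that of the outcome regression.

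\section{Exact coarsened estimands}

A continuous variable $X_v$ appears in its own mechanism and in those of its children. Let $J(v)$ consist of $v$ and its children. For $j\in J(v)$, call $f_j$ \emph{shared} if $\{j\}\cup\pa(j)$ contains another continuous vertex. Define the \emph{rank}
\[
p_{vj}=\begin{cases}
\infty, & f_j\text{ is shared},\\
\prod_{u\in\pa(v)}n_u-1, & f_j\text{ is not shared and } j=v,\\
(n_j-1)\prod_{u\in\pa(j)\setminus\{v\}}n_u, & f_j\text{ is not shared and } j\ne v.
\end{cases}
\]
It counts the functions of $x_v$ through which $X_v$ interacts with the other variables in $f_j$. Add the ranks, leaving out a largest one:
\[
\kappa_v=\min_{j'\in J(v)}\ \sum_{j\in J(v)\setminus\{j'\}}p_{vj}.
\]

\begin{theorem}\label{thm:main}
(a) Suppose $d_v>\kappa_v$ for every continuous $v$. For each $\epsilon>0$, there is an open dense set of models in $\mathcal Q$ having an exact discretization of mesh at most $\epsilon$ whose bins are finite unions of boxes. Hence a residual set of models has such discretizations for every $\epsilon$.

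(b) Suppose $d_v\le\kappa_v$ for some continuous $v$. For each $Q$ in an open dense subset of $\mathcal Q$, there are $c,\epsilon>0$ such that every coarsened model of mesh at most $\epsilon$ satisfies
\[
\Delta(\mathcal M)\ge c\,K_v^{-2/d_v}.
\]
\end{theorem}

Part (a) is proved in Appendices~\ref{app:moment}--\ref{app:stable} and part (b) in Appendix~\ref{app:converse}. A regular grid has $K_v=w^{-d_v}$, so Lemma~\ref{lem:basic}(ii) attains the order in (b).

The threshold has a geometric meaning. Exactness requires the mechanisms containing $X_v$ to be uncorrelated inside each bin. A thin bin that follows a level set of all but one of them can achieve this. Generically, such level sets have positive dimension precisely when $d_v>\kappa_v$. Table~\ref{tab:examples} gives examples.

\begin{table}[ht]
\centering\small
\caption{The condition in Theorem~\ref{thm:main}(a). Treatments and outcomes are binary. Mediators and the confounder $H$ are continuous.}
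\label{tab:examples}
\begin{tabular}{p{0.68\linewidth}l}
\toprule
Graph & Condition\\
\midrule
$A\to M\to Y$, $A\to Y$, and an $L$-level parent $C$ of all three & $d_M\ge2L$\\
The same graph with continuous $C$ & never holds\\
Front-door: $A\to M\to Y$, $A\leftarrow H\to Y$ & $d_M,d_H\ge2$\\
Parallel mediators: $A\to M_i\to Y$ for all $i$, $A\to Y$ & all $d_{M_i}\ge2$\\
$A\to M_1\to M_2\to Y$ & $d_{M_1},d_{M_2}\ge2$\\
The same chain with $M_1\to Y$, or with a third mediator inserted & never holds\\
$A\to M$ and $M\to Y_i$ for $i=1,\dots,r$ & $d_M\ge r+1$\\
\bottomrule
\end{tabular}
\end{table}

On a polytree, that is, a DAG with no undirected cycle, the obstruction is already visible without interventions.

\begin{corollary}\label{cor:tree}
Let $\mathcal G$ be a polytree. In case (a), a residual set of models has discretizations of arbitrarily small mesh for which $h(X)$ is Markov to $\mathcal G$. In case (b), for an open dense set of models, no sufficiently fine discretization has this property.
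\end{corollary}

\begin{remark}\label{rem:ae}
In case (a), if no mechanism is shared, genericity also holds in a measure-theoretic sense. Starting from any model, Lebesgue-almost every small polynomial perturbation, as specified in Appendix~\ref{app:cor}, has exact discretizations of arbitrarily small mesh with Borel bins.
\end{remark}

See Appendix~\ref{app:cor} for proofs of both statements.

\section{Estimation with learned bins}\label{sec:est}

Suppose all variables are observed in $n$ i.i.d.\ draws with empirical measure $\mathbb P_n$. Let $\mathcal H_N$ contain the discretizations in which each bin is a union of at most $N$ boxes and has volume at least $1/N$. In case (a), a generic model has an exact discretization in $\mathcal H_N$ for all large $N$.

Let $\widehat Q$ be a model fitted on an independent sample. For each discrete $\sigma$, let $\widehat P^\sigma$ be the one-step estimator of the cell probabilities given in \eqref{eq:onestep}. Choose $\widehat h\in\mathcal H_N$ and a finite model $\check Q$ that minimize
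\begin{equation}\label{eq:crit}
\max_{\sigma\ \mathrm{discrete}}\big\|\widehat P^\sigma\circ h^{-1}-\check P^\sigma\big\|_1
\end{equation}
to within $n^{-1/2}$. The \emph{naive plug-in estimator} computes the law under $\sigma$ from the empirical conditional frequencies of $\widehat h(X)$.

\begin{theorem}\label{thm:est}
Fix $N$. Suppose $Q$ has an exact discretization in $\mathcal H_N$ and $\|\widehat Q-Q\|_\infty=O_p(n^{-1/4})$. For every discrete $\sigma$, the naive plug-in estimator is within $O_p(n^{-1/2})$ of $P^\sigma\circ\widehat h^{-1}$.
\end{theorem}

The proof is in Appendix~\ref{app:est}. In particular, the uncorrected coarsened mediation estimator of \citet{ou}, computed with these bins, is root-$n$ consistent for $\psi(Q)$ although the number of bins stays bounded.

\section{Discussion}

For generic smooth models, the graph, the dimensions and the numbers of discrete states decide whether fine binning can be free of bias. Above the threshold, a finite table reproduces the causal model exactly. Below it, the error of a regular grid has the best possible order.

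The results have limits. With shared mechanisms we prove genericity only in the Baire sense, and we do not know whether a measure-theoretic version holds. We give no bound on the number of bins in case (a). Case (b) concerns fine bins and the whole model, so it does not exclude coarse exact bins or cancellation in a single functional. Finally, Theorem~\ref{thm:est} does not cover hidden variables or the cost of minimizing \eqref{eq:crit}.

\appendix
\section{Proofs}

A tensor has \emph{rank one} if it is a nonzero tensor product of vectors. We use two classical results to replace weights by sets.

\begin{itemize}
\item[(DWW)] Let $\nu$ be a finite atomless measure, $Z$ an integrable vector function, and $h_1,\dots,h_K\ge0$ measurable functions with sum one. There is a measurable partition with $\int_{B_k}Z\,d\nu=\int h_kZ\,d\nu$ for all $k$ \citep{dww}.
\item[(SW)] Given finitely many atomless probability measures on an interval and $t\in[0,1]$, some finite union of intervals has measure $t$ under each \citep{sw}.
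\end{itemize}

Apply (SW) repeatedly to the first-coordinate marginals of the positive and negative parts of the coordinates of $Z$. This shows that for Lebesgue measure on a cube, if the $h_k$ are constant on the boxes of a grid, the sets in (DWW) can be finite unions of boxes.

\subsection{Lemma~\ref{lem:basic}}\label{app:basic}

For (i), the empty intervention shows that $h(X)$ has law $\widetilde P$. Every cell has positive probability, so $\widetilde Q$ is positive. The formula therefore returns the law of $Y$ under $\widetilde P^\sigma$, which equals its law under $P^\sigma$.

For (ii), take $\rho$ uniform on each grid cube. Let $\widetilde f_j$ be the probability of each level of $X_j$, averaged over the cubes of its parents. By the midpoint rule, both $P^\sigma$ and $\widetilde P^\sigma$ give a cell its volume times the product of the mechanisms at the relevant cube centers, up to a factor $1+O(w^2)$. This holds uniformly over cells and $\sigma$. Summing over cells proves the claim.\qed

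\subsection{A moment criterion for exactness}\label{app:moment}

Through Appendix~\ref{app:stable}, assume $d_v>\kappa_v$ for all continuous $v$. For each such $v$, fix a mechanism of largest rank and call it \emph{principal}. Call the other mechanisms of $v$ \emph{private}. Since $\kappa_v<\infty$, a shared mechanism is principal for every continuous vertex in it. Thus the continuous vertices split into disjoint \emph{clusters} $S$, each consisting of the continuous arguments of one principal mechanism. A private mechanism has only one continuous argument.

Fix a reference state $y_0$ for each discrete variable, and a reference parent configuration $s_0$. For each private mechanism of $v$, define $u_{vj}:[0,1]^{d_v}\to\R^{p_{vj}}$ by
\[
u_{vv}(x)=\Big(\frac{f_v(x\mid s)}{f_v(x\mid s_0)}\Big)_{s\ne s_0},
\qquad
u_{vj}(x)=\big(f_j(y\mid x,s)\big)_{y\ne y_0,\ s}\quad(j\ne v).
\]
These vectors have $\kappa_v$ coordinates in total. Let $W_{v,0}=f_v(\cdot\mid s_0)$ if $f_v$ is private, and $W_{v,0}=1$ otherwise. Put
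\[
W_v=W_{v,0}\bigotimes_{j\ \mathrm{private}}(1,u_{vj})\in\R^{I_v}.
\]
Its coordinates are $W_{v,i}$, the first being $W_{v,0}$. For a cluster with principal mechanism $f_j$, let $F^a(x_S)$ list the values of $f_j$ over all configurations $a$ of its discrete arguments. If $X_j$ is discrete, omit those with $x_j=y_0$.

A \emph{fractional discretization} consists, for each $v$, of finitely many Borel functions $h_{v,k}\ge0$ with positive integrals and sum one. It is \emph{balanced} if there are rank-one tensors $\omega_{v,k}$, with first coordinate one, such that
\begin{align}
\int h_{v,k}W_v\,dx_v&\in\R\,\omega_{v,k},\label{eq:B1}\\
\int F^a\bigotimes_{v\in S}(h_{v,k_v}W_v)\,dx_S&\in\R\bigotimes_{v\in S}\omega_{v,k_v}\label{eq:B2}
\end{align}
for all vertices, clusters and indices.

\begin{lemma}\label{lem:moment}
If the bin indicators of $h$ are balanced, then $h$ is exact.
\end{lemma}

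\begin{proof}
Let $\rho_{v,k}$ have density proportional to $W_{v,0}$ on $B_{v,k}$. Let $\widetilde f_j$ give the probability of each level of $X_j$ when its parents are drawn independently from these laws. Consider a product with one factor affine in each private $u_{vj}$, $v\in S$, and one factor affine in the $F^a$. By \eqref{eq:B1} and \eqref{eq:B2}, its mean under $\prod_{v\in S}\rho_{v,k_v}$ is the product of the means of its factors.

Fix $\sigma$ and a cell. The probability of the cell is an integral of $\prod_jf_j$, which splits into constants and one integral for each cluster. On $B_{v,k}$, the measure $W_{v,0}\,dx_v$ is a multiple of $\rho_{v,k}$. After extracting it, each private mechanism is affine in $u_{vj}$. It is constant if $v\to j$ is selected.

Suppose the edge from $v$ into the principal mechanism is selected, with level $k'$. Then the integral over $x_v$ separates and is evaluated by \eqref{eq:B1}. The auxiliary draw from $\rho_{v,k'}$ takes the place of $x_v$ in \eqref{eq:B2}, with its private factors equal to one. In all cases each factor can therefore be replaced by its mean. The result is the product of the $\widetilde f_j$ that defines $\widetilde P^\sigma$.
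\end{proof}

\subsection{One variable with finitely many features}\label{app:one}

Call a list $u_1,\dots,u_r$ of bounded Borel vector functions on a cube \emph{free} if the following holds for every $j$. Whenever $a\ne0$ and $b$ are Borel functions of $(u_1,\dots,u_{j-1})$, the set $\{a^\top u_j=b\}$ is Lebesgue-null. Lists entries of dimension zero are omitted.

\begin{lemma}\label{lem:one}
Let $u_1,\dots,u_r$ be free on a cube, let $\nu$ be a finite measure with positive density, and let $Z=\bigotimes_j(1,u_j)$. The coordinates of $Z$ are linearly independent on every set of positive measure. Moreover, there are $h_1,\dots,h_K\ge0$ with sum one such that:
\begin{itemize}
\item[(i)] the tensors $\int h_kZ\,d\nu$ have rank one and span the whole tensor space;
\item[(ii)] all $h_k$ exceed a positive constant on a common set $O$ of positive measure;
\item[(iii)] each $h_k$ equals one on some set of positive measure.
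\end{itemize}
\end{lemma}

\begin{proof}
Write $T=(u_1,\dots,u_{r-1})$. A nontrivial linear combination of the coordinates of $Z$ has the form $a(T)^\top u_r-b(T)$, where $(a,b)\ne0$ almost everywhere by induction on $r$. Freeness shows that it is nonzero almost everywhere. This proves independence.

\emph{Step 1: one rank-one weight.} We claim that for every absolutely continuous probability law there is a bounded function $g\ge0$ of $(u_1,\dots,u_r)$ such that $\mathbb E(gZ)$ has rank one. For $r\le1$, take $g=1$. Otherwise let $m(T)$ and $\Sigma(T)$ be the conditional mean and covariance of $u_r$ given $T$. Freeness makes $\Sigma(T)$ positive definite almost surely, since a measurable null vector would give a forbidden affine relation. Let $|u_r|\le R$. For some $\delta>0$ and vector $z$, the event
\[
E=\{\Sigma(T)\succeq\delta I,\ |m(T)-z|\le\delta/(4R)\}
\]
has positive probability. On $E$, put $\tau=1+(z-m)^\top\Sigma^{-1}(u_r-m)$. Then $1/2\le\tau\le3/2$, $\mathbb E(\tau\mid T)=1$ and $\mathbb E(\tau u_r\mid T)=z$. By induction, applied to the law conditioned on $E$, there is a suitable weight $g'(T)$ for the first $r-1$ factors. Then $g=g'\tau\I_E$ proves the claim.

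\emph{Step 2: exhaustion.} Call $g\ge0$ \emph{good} if $\int gZ\,d\nu$ has rank one. By Step 1, every nonzero bounded $w\ge0$ dominates a good function. Successively subtract from $w$ a good function, dominated by the remainder, with at least half the supremal mass. These masses tend to zero, so the limiting remainder dominates no good function and must vanish. Thus $w$ is a finite or countable sum of good functions.

\emph{Step 3: a reservoir.} Take a good $g\le1$ and $c>0$ such that $O=\{g\ge c\}$ has positive measure. Define
\begin{equation}\label{eq:transfer}
\mathsf Ty=\I_O\,Z^\top\Big(\int_OZZ^\top d\nu\Big)^{-1}y.
\end{equation}
This map is linear, $\int(\mathsf Ty)Z\,d\nu=y$, and $\|\mathsf Ty\|_\infty=O(|y|)$. The tensor $x=\int gZ\,d\nu$ is a product of vectors. Choose a basis of each factor space close to the corresponding vector. Their products form a basis $x_1,\dots,x_L$ of rank-one tensors with $\|\mathsf T(x_l-x)\|_\infty\le c/2$. Put
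\[
r_l=\{g+\mathsf T(x_l-x)\}/(2L).
\]
These functions are good, are at least $c/(4L)$ on $O$, and have sum at most $3/4$. Their moments $\bar x_l=x_l/(2L)$ form a basis. By Step 2, write $1-\sum_lr_l=\sum_ng_n$ with every $g_n$ good.

\emph{Step 4: absorbing the remainder.} Keep $g_1,\dots,g_N$. For each of them solve $(\int g_nZZ^\top d\nu)y_n=\int_OZ\,d\nu$. Choose $c_n$ so large that $t_n=g_n(c_n+Z^\top y_n)\ge0$. For small $\eta>0$, the function
\[
g_n'=g_n-\eta t_n+\eta\I_O
\]
is nonnegative and at least $\eta$ on $O$. Its moment is $(1-\eta c_n)\int g_nZ\,d\nu$, so it is good. The remainder $e=1-\sum_lr_l-\sum_{n\le N}g_n'$ satisfies $e\ge-N\eta\I_O$. Taking $N$ large and then $\eta$ small makes both $N\eta$ and $y=\int eZ\,d\nu$ arbitrarily small. Expand $y=\sum_l\epsilon_l\bar x_l$ and set
\[
r_l'=r_l+\mathsf T(\epsilon_l\bar x_l)+(e-\mathsf Ty)/L.
\]
Then $\sum_lr_l'=\sum_lr_l+e$, and $r_l'$ has moment $(1+\epsilon_l)\bar x_l$. Each $r_l'$ is nonnegative off $O$ and at least $c/(8L)$ on $O$. The functions $r_l'$ and $g_n'$ together satisfy (i) and (ii).

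Finally, split $O$ into two sets of positive measure. Apply (DWW) on one and keep the other as $O$. The moments are unchanged. Since $Z$ includes the constant one, (iii) follows.
\end{proof}

\subsection{A dense set of balanced models}\label{app:dense}

We first give a test for freeness. For smooth $T:\R^d\to\R^{d-1}$ and $\Phi:\R^d\to\R^q$, define
\[
\mathsf D\phi=\det(\nabla\phi,\nabla T_1,\dots,\nabla T_{d-1}),
\qquad
\mathcal W=\det(\mathsf D^a\Phi_b)_{a,b=1}^q .
\]

\begin{lemma}\label{lem:wronski}
Suppose $\mathcal W\ne0$ almost everywhere on the cube. If $u_1,\dots,u_r$ are disjoint groups of coordinates of $T$, then $u_1,\dots,u_r,\Phi$ is free.
\end{lemma}

\begin{proof}
Where $\mathcal W\ne0$, the Jacobian of $T$ has full rank. So $T$ has an absolutely continuous law, and Fubini's theorem gives the conditions for $u_1,\dots,u_r$. Near such a point, $(T,x_i)$ is a coordinate system for some $i$, and $\mathsf D$ is a nonvanishing multiple of differentiation along the level curves of $T$. On a level curve, $a$ and $b$ are constant. Since $\mathcal W\ne0$, one of the first $q$ derivatives of $a^\top\Phi-b$ is nonzero at each point, so its zeros are isolated. Fubini's theorem and a countable cover finish the proof.
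\end{proof}

Fix $\epsilon>0$ and a regular grid whose cubes have diameter at most $\epsilon$.

\begin{lemma}\label{lem:dense}
A dense set of models has a balanced fractional discretization in which each $h_{v,k}$ is supported in one grid cube, the coordinates of $W_v$ are independent on every set of positive measure, and on every grid cube:
\begin{itemize}
\item[(R1)] the $h_{v,k}$ of that cube exceed a positive constant on a common set $O$ of positive measure, and each equals one on a set of positive measure;
\item[(R2)] their tensors $\omega_{v,k}$ span $\R^{I_v}$.
\end{itemize}
\end{lemma}

\begin{proof}
Approximate all $F^a$ in $C^\infty$ by polynomials of degree at most some $N\ge1$. If the principal mechanism is the density of a continuous $X_j$, restore normalization by adding $1-\int F^a dx_j$. If $X_j$ is discrete, adjust its reference state. For each continuous $v$, let $\Phi_v$ list the monomials in $x_v$ of degrees $1$ to $N$.

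Write $d=d_v$. Since $\kappa_v\le d-1$, we can append auxiliary coordinates to the private $u_{vj}$ to obtain $T:\R^d\to\R^{d-1}$. At the center $x^0$ of $[0,1]^d$, the value $\mathcal W(x^0)$ is a polynomial in finitely many derivatives of $T$.

This polynomial is not zero. To see this, take $T_i=\log x_{i+1}-(N+1)^i\log x_1$ near $x^0$. Then $\mathsf D$ is a nonvanishing multiple of $\sum_i(N+1)^{i-1}x_i\partial_i$. The monomials in $\Phi_v$ are eigenfunctions of this operator with distinct positive eigenvalues. Hence $\mathcal W(x^0)$ is a nonzero multiple of a Vandermonde determinant.

We may therefore approximate the original $T$ by a polynomial map with $\mathcal W(x^0)\ne0$. Then $\mathcal W$ is a nonzero polynomial in $x$, and is nonzero almost everywhere. The new $u_{vj}$ define nearby private mechanisms. For a child, adjust its reference state. For $f_v$, take densities proportional to $f_v(\cdot\mid s_0)$ times the coordinates of $u_{vv}$. Normalizing only rescales those coordinates, which preserves freeness.

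By Lemma~\ref{lem:wronski}, the private $u_{vj}$ followed by $\Phi_v$ form a free list. Apply Lemma~\ref{lem:one} on each grid cube with $d\nu=W_{v,0}\,dx$. It makes $\int h_{v,k}W_v\otimes(1,\Phi_v)\,dx$ a rank-one tensor, giving \eqref{eq:B1}, (R1) and (R2). Each $F^a$ is a linear combination of products of coordinates of the vectors $(1,\Phi_v)$, so \eqref{eq:B2} also holds.
\end{proof}

\subsection{Stability, and Theorem~\ref{thm:main}(a)}\label{app:stable}

Different clusters involve different mechanisms, so we work with one cluster $S=\{1,\dots,m\}$. If its principal mechanism is the density of a continuous variable, label that variable $1$ and call this the \emph{density case}. In that case $W_{1,0}=1$ and $\int F^a dx_1=1$.

Start from a model and fractional discretization given by Lemma~\ref{lem:dense}. For $u\in S$, define the \emph{fine} and \emph{coarse} functions
\[
e_{u,\alpha}=h_{u,k}W_{u,i},\quad\alpha=(k,i),
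\qquad
c_{u,\beta}=\I_\Gamma W_{u,i},\quad\beta=(\Gamma,i),
\]
where $\Gamma$ ranges over grid cubes. In the density case, replace one function $\I_\Gamma W_{1,0}$ by the constant one, and call its index \emph{trivial}. This does not change the span. The coarse functions are linearly independent, and so are the fine functions by (R1). Coarse functions are linear combinations of fine ones.

For $v\in S$ and $\gamma=(a,\beta_{<v},\alpha_{>v})$, define
\[
\Psi_{v,\gamma}(x_v)=\int F^a\prod_{u<v}c_{u,\beta_u}\prod_{u>v}e_{u,\alpha_u}\,dx_{S\setminus\{v\}}.
\]
For $v>1$, omit the indices $\gamma$ in which $\beta_1$ is trivial. Put $\Psi_v=(1,(\Psi_{v,\gamma})_\gamma)$. The nondegeneracy we need is:
\begin{itemize}
\item[(R3)] for every $v$ and grid cube, the coordinates of $W_v\otimes\Psi_v$ are linearly independent on the set $O$ in (R1).
\end{itemize}

\begin{lemma}\label{lem:regular}
An arbitrarily small $C^\infty$ perturbation of the principal mechanism achieves (R3) and keeps the same fractional discretization balanced.
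\end{lemma}

\begin{proof}
By linear independence, there are smooth families $e^*_{u,\alpha}$ and $c^*_{u,\beta}$ that are dual, under integration, to the fine and coarse functions respectively.

For each $v$ and grid cube, choose disjoint balls inside the cube, one for each $\gamma$. Choose them so that each meets $O$ in positive measure and a part of $O$ of positive measure stays uncovered. Multiply a smooth bump, positive exactly on the ball, by a nonzero polynomial chosen to make the product orthogonal to every $e_{v,\alpha}$. Sum over cubes to obtain $\phi_{v,\gamma}$. The coordinates of $W_v\otimes(1,(\phi_{v,\gamma})_\gamma)$ are independent on each $O$: test a linear relation first on the uncovered part and then on each ball.

Define
\[
R^a=\sum_{v\in S}\ \sum_{\gamma=(a,\beta_{<v},\alpha_{>v})}
\phi_{v,\gamma}(x_v)\prod_{u<v}c^*_{u,\beta_u}(x_u)\prod_{u>v}e^*_{u,\alpha_u}(x_u),
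\]
and replace $F^a$ by $F^a+\eta R^a$. In the density case $\int R^a dx_1=0$, because every $\phi_{1,\gamma}$ and every nontrivial $c^*_{1,\beta}$ is orthogonal to the constant one. Otherwise adjust the reference state. Thus small $\eta$ gives a model.

Every term of $R^a$ has a factor orthogonal to all fine functions of its variable. So the integrals in \eqref{eq:B2} are unchanged. By the same orthogonality and by duality, $\Psi_{v,\gamma}$ becomes $\Psi_{v,\gamma}+\eta\phi_{v,\gamma}$. Each Gram determinant in (R3) is then a polynomial in $\eta$. Its leading coefficient is the nonzero Gram determinant of $W_v\otimes(1,(\phi_{v,\gamma})_\gamma)$. Hence (R3) holds for all small $\eta\ne0$.
\end{proof}

\begin{lemma}\label{lem:stable}
Suppose $Q$ has a balanced fractional discretization satisfying (R1)--(R3) in every cluster. Every $Q'$ sufficiently close to $Q$ in the uniform norm has an exact discretization refining the grid, with bins that are finite unions of boxes.
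\end{lemma}

\begin{proof}
Primes denote quantities for $Q'$. The tensors $\omega_{v,k}$ stay fixed. We construct $h'_m,\dots,h'_1$ in that order, each constant on the boxes of a fine subgrid. After constructing $h'_v$, we require the following property.

\smallskip
\noindent$(\mathrm P_v)$ Condition \eqref{eq:B1} holds for $h'_u,W'_u$ when $u\ge v$, and for all $a$, $\beta_{<v}$ and $k_{\ge v}$,
\[
\int F'^a\prod_{u<v}c'_{u,\beta_u}\bigotimes_{u\ge v}(h'_{u,k_u}W'_u)\,dx_S\in\R\bigotimes_{u\ge v}\omega_{u,k_u}.
\]
Property $(\mathrm P_{m+1})$ is vacuous and $(\mathrm P_1)$ is balance. We also require $h'_v\to h_v$ in $L^1$ as $Q'\to Q$ and the subgrid width tends to zero. All limits below are in this sense.

Assume $(\mathrm P_{v+1})$ and fix a grid cube $\Gamma$ of $v$. Put $Z=W_v\otimes\Psi_v$ and $Z'=W'_v\otimes\Psi'_v$. The vector $\Psi'_v$ uses only the $h'_u$ already constructed, so $Z'\to Z$ uniformly.

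Let $\mathcal L$ be the following fixed linear space of vectors indexed like $\Psi_v$. The first coordinate is unrestricted. For each $(a,\beta_{<v},k_{>v})$, the block indexed by $i_{>v}$ is a multiple of $\bigotimes_{u>v}\omega_{u,k_u}$. Balance of $h$ and $(\mathrm P_{v+1})$ give, respectively,
\[
M_k:=\int h_{v,k}Z\in\omega_{v,k}\otimes\mathcal L,
\qquad
\int_\Gamma Z'\in\R^{I_v}\otimes\mathcal L,
\]
where $k$ ranges over the bins of $\Gamma$. By (R2), the fixed spaces $\omega_{v,k}\otimes\mathcal L$ sum to $\R^{I_v}\otimes\mathcal L$. Hence we can choose
\[
M'_k\in\omega_{v,k}\otimes\mathcal L,
\qquad \sum_kM'_k=\int_\Gamma Z',
\qquad M'_k\to M_k.
\]

It remains to realize these moments. Let $\mathsf A$ average over the subgrid boxes. Then $\mathsf AZ'\to Z$ uniformly. Define $\mathsf T'$ as in \eqref{eq:transfer}, with $\mathsf AZ'$ in place of $Z$ and with Lebesgue measure. By (R3), it is well defined and has bounded norm. Set
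\[
y_k=M'_k-\int h_{v,k}\,\mathsf AZ',
\qquad
h'_{v,k}=\mathsf A(h_{v,k}+\mathsf T'y_k).
\]
We have $\sum_ky_k=0$ and $y_k\to0$. By (R1), the $h'_{v,k}$ are eventually nonnegative. They sum to one on $\Gamma$ and converge to $h_{v,k}$ in $L^1$. Since $\mathsf A$ is self-adjoint, $\int h'_{v,k}Z'=M'_k$.

This proves $(\mathrm P_v)$ except for the omitted indices with $\beta_1$ trivial. For those, $\int F'^a dx_1=1$, so the integral factorizes and the claim follows from \eqref{eq:B1}. The induction is complete.

Finally, apply the box version of (DWW) to one vertex at a time, within each grid cube. With the other vertices held fixed, \eqref{eq:B1} and \eqref{eq:B2} involve the integrals of $h'_{v,k}$ against finitely many functions. We preserve all of them. The resulting indicators are balanced, and Lemma~\ref{lem:moment} gives exactness.
\end{proof}

By Lemmas~\ref{lem:dense} and~\ref{lem:regular}, the hypothesis of Lemma~\ref{lem:stable} holds on a dense set. The union of the resulting neighborhoods is open and dense. Intersecting over $\epsilon=1,1/2,1/3,\dots$ proves Theorem~\ref{thm:main}(a).\qed

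\subsection{Theorem~\ref{thm:main}(b)}\label{app:converse}

\begin{lemma}\label{lem:linear}
Suppose $1\le d\le\sum_jq_j-\max_jq_j$. Outside a closed Lebesgue-null set of tuples of matrices $D_j\in\R^{q_j\times d}$, there is $c>0$ such that
\[
\max_{i\ne j}\|D_i\Sigma D_j^\top\|\ge c\,\tr\Sigma
\qquad\text{for all }\Sigma\succeq0.
\]
\end{lemma}

\begin{proof}
By compactness, the inequality fails exactly when some $\Sigma\succeq0$ of trace one makes all these products zero, and the set of such tuples is closed. Write $\Sigma=LL^\top$, where $L$ has full column rank $t\ge1$. The matrices $D_jL$ have mutually orthogonal row spaces in $\R^t$. Their ranks $t_j$ therefore satisfy $s:=\sum_jt_j\le t$.

These ranks depend on $L$ only through its column space. For a fixed column space, the rank conditions have codimension $\sum_j(q_j-t_j)(t-t_j)$. The column space ranges over a manifold of dimension $t(d-t)$. With $q_*=\max_jq_j$,
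\begin{align*}
\sum_j(q_j-t_j)(t-t_j)
&\ge t\Big(\sum_jq_j-q_*-t\Big)+(t-s)(q_*+t)+\sum_jt_j^2\\
&>t(d-t).
\end{align*}
The last inequality is strict because either $s<t$ or some $t_j>0$. So the exceptional tuples lie in finitely many smooth images of manifolds of smaller dimension.
\end{proof}

\emph{Step 1: the open dense set.} Let $d=d_v\le\kappa_v$ and $q_j=\min(p_{vj},d)$ for $j\in J(v)$. Then $d\le\sum_jq_j-\max_jq_j$. For each $j$, choose $q_j$ distinct configurations of the arguments of $f_j$ other than $x_v$, with continuous coordinates in the interior. For $j=v$ they must differ from a reference configuration $s_0$. For a discrete child they must have $x_j\ne y_0$.

Let $u_j(x_v)\in\R^{q_j}$ list the values of $f_j$ at these configurations, divided by $f_v(x_v\mid s_0)$ when $j=v$. Let $D_j$ be the Jacobian of $u_j$ at the center $x^0$ of the cube.

Any small change of one row of $D_j$ can be produced by adding $b^\top(x_v-x^0)\chi$ to $f_j$. Here $\chi$ is a smooth function of the other arguments that is one at the relevant configuration and zero at the other chosen ones, including $s_0$ when $j=v$. For $j=v$, normalization holds because $x^0$ is the center. For a child, take $\chi$ with zero integral in $x_j$. Thus the models whose $(D_j)$ satisfy Lemma~\ref{lem:linear} form an open dense set. Fix such a model.

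\emph{Step 2: small bins have large covariances.} Consider a coarsened model of mesh at most $\epsilon$. Replace each chosen parent value by the level of its bin, and average the mechanism over the corresponding laws $\rho$. This gives densities $\bar f(x_v\mid s)$ for $v$.

For a discrete child, let $E$ be its chosen state. For a continuous child, let $E$ be the union of the bins meeting the $\epsilon$-ball about its chosen value. Its volume $|E|$ is then bounded below by a constant depending only on $\epsilon$. The averaged probability of $E$ is a function $g(x_v)\in[0,1]$. Form $\bar u_j$ from the functions $g/|E|$, and form $\bar u_v$ from the ratios $\bar f(\cdot\mid s)/\bar f(\cdot\mid s_0)$. Smoothness and positivity give $\|\bar u_j-u_j\|_{C^1}=O(\epsilon)$, uniformly over coarsened models.

Let $B$ be a bin of $v$ meeting the $\epsilon$-ball about $x^0$. Write $\Cov_B$ for covariance under the density proportional to $\bar f(\cdot\mid s_0)$ on $B$, and $\Sigma_B$ for the covariance matrix of $X_v$. On the $2\epsilon$-ball, $\bar u_j(x)-D_jx$ has Lipschitz constant $O(\epsilon)$. Hence
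\[
\Cov_B(\bar u_i,\bar u_j)=D_i\Sigma_BD_j^\top+O(\epsilon\,\tr\Sigma_B).
\]
The density on $B$ is $O(1/|B|)$, so $\tr\Sigma_B$ is at least a constant times $|B|^{2/d}$. Now fix $\epsilon$ small enough to absorb the error term using Lemma~\ref{lem:linear}. These bins cover the $\epsilon$-ball and number at most $K_v$, so Jensen's inequality gives
\begin{equation}\label{eq:lower}
\sum_B|B|\max_{i\ne j}\|\Cov_B(\bar u_i,\bar u_j)\|
\ge c_1\sum_B|B|^{1+2/d}\ge c_2K_v^{-2/d}.
\end{equation}

\emph{Step 3: the error controls these covariances.} Select all edges into $v$, and all edges into its children except those from $v$. In both models, $v$ is then a root with conditionally independent children. Write $\langle g\rangle_s=\int_Bg\,\bar f(x\mid s)\,dx$. For a function $g$ from Step 2, let $\widetilde g\in[0,1]$ be the corresponding probability in $\widetilde Q$ given bin $B$. It does not depend on $s$.

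Let $g,g'$ belong to different children, allowing either to be the constant one. The definition of $\Delta$ gives $\sum_B|\langle gg'\rangle_s-\widetilde f_v(B\mid s)\widetilde g\widetilde g'|\le\Delta$. Combining this with the case $g=g'=1$ yields
\begin{equation}\label{eq:approx}
\sum_B\big|\langle gg'\rangle_s-\langle1\rangle_s\,\widetilde g\widetilde g'\big|\le2\Delta.
\end{equation}
Since $\langle1\rangle_{s_0}\Cov_B(g,g')=\langle gg'\rangle_{s_0}-\langle g\rangle_{s_0}\langle g'\rangle_{s_0}/\langle1\rangle_{s_0}$, three applications of \eqref{eq:approx} bound the sum of its absolute values by $6\Delta$. For $r_s=\bar f(\cdot\mid s)/\bar f(\cdot\mid s_0)$,
\[
\langle1\rangle_{s_0}\Cov_B(r_s,g)
=\big(\langle g\rangle_s-\langle1\rangle_s\widetilde g\big)
-\frac{\langle1\rangle_s}{\langle1\rangle_{s_0}}\big(\langle g\rangle_{s_0}-\langle1\rangle_{s_0}\widetilde g\big),
\]
whose absolute values also sum to $O(\Delta)$. Finally, $\langle1\rangle_{s_0}$ is comparable to $|B|$, and the volumes $|E|$ are bounded below. The left side of \eqref{eq:lower} is therefore $O(\Delta)$.\qed

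\subsection{Corollary~\ref{cor:tree} and Remark~\ref{rem:ae}}\label{app:cor}

Case (a) of the corollary follows from exactness under the empty intervention. For case (b), suppose $h(X)$ has a law $\widetilde P$ that is Markov to $\mathcal G$. Let $\rho_{u,k}$ be the observational law of $X_u$ given its bin.

In a polytree, the parents of $v$ and the other parents of its children have disjoint ancestral sets, none containing $v$ or a child of $v$. Conditioning on their levels thus gives $v$ and its children the same law as the intervention in Step 3 above. This holds in both the original and the finite model. Hence \eqref{eq:approx} holds with right side zero, contradicting \eqref{eq:lower} for small mesh.

For the remark, treat every mechanism of $v$ as private. The proof of Lemma~\ref{lem:moment} then needs only \eqref{eq:B1}. Let $\Phi$ be a vector $u_{vj}$ of largest dimension $q$; the case $q=0$ is immediate. Complete the other vectors to $T$ as in Appendix~\ref{app:dense}. Add polynomials of degree at most $q$ to all coordinates of $T$ and $\Phi$, and renormalize the mechanisms as there.

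At each fixed $x$, the value $\mathcal W(x)$ is a polynomial in the perturbation coefficients. It is nonzero, because the perturbation realizes all derivatives up to order $q$, including those of $T(z)=(z_2,\dots,z_d)$ and $\Phi_b(z)=(z_1-x_1)^b$. By Fubini's theorem, almost every perturbation has $\mathcal W\ne0$ almost everywhere. A second application of Fubini's theorem removes the coefficients of the auxiliary coordinates. Lemmas~\ref{lem:wronski} and~\ref{lem:one} and (DWW), applied on each grid cube, give the exact bins.\qed

\subsection{Theorem~\ref{thm:est}}\label{app:est}

Fix a discrete $\sigma$ and a set $E$. Let $\widehat f_l^\sigma$ denote $\widehat f_l$ with the assigned levels substituted. For $z=(z_j,z_{\pa(j)})$, define
\[
a_{j,E}(z)=\I(z\text{ has the assigned levels at the selected parents of }j)\int\I(x\in E)\prod_{l\ne j}\widehat f_l^\sigma(x)\,dx.
\]
In this integral, $x$ agrees with $z$ at $j$ and at its unselected parents, and the other coordinates are integrated out. Let $\widehat p$ denote a marginal density under $\widehat Q$. Put
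\begin{equation}\label{eq:onestep}
\begin{aligned}
\phi_{j,E}(z)&=\frac{a_{j,E}(z)-\int a_{j,E}(y,z_{\pa(j)})\widehat f_j(y\mid z_{\pa(j)})\,dy}{\widehat p(z_{\pa(j)})},\\
\widehat P^\sigma(E)&=\int_E\prod_l\widehat f_l^\sigma+\sum_j\mathbb P_n\phi_{j,E}.
\end{aligned}
\end{equation}

Let $\delta=\|\widehat Q-Q\|_\infty$. With probability tending to one, all fitted densities are bounded above and away from zero by fixed constants. Expanding the product of mechanisms gives, uniformly in $E$,
\begin{align*}
P^\sigma(E)-\int_E\prod_l\widehat f_l^\sigma&=\sum_j\int(f_j-\widehat f_j)\,a_{j,E}+O(\delta^2),\\
P\phi_{j,E}&=\int\frac{p(z_{\pa(j)})}{\widehat p(z_{\pa(j)})}(f_j-\widehat f_j)\,a_{j,E}
=\int(f_j-\widehat f_j)\,a_{j,E}+O(\delta^2).
\end{align*}

The cells of discretizations in $\mathcal H_N$ are unions of a bounded number of boxes. They and their sections therefore form VC classes. Given $\widehat Q$, each term of $\phi_{j,E}$ is an integral, over auxiliary coordinates of finite total measure, of the indicator of such a section times a bounded function not depending on $E$. Move the supremum over $E$ inside this integral and apply the maximal inequality for bounded VC classes \citep[Theorems 2.6.7 and 2.14.1]{vw}. This gives $\sup_E|(\mathbb P_n-P)\phi_{j,E}|=O_p(n^{-1/2})$. Since $\delta^2=O_p(n^{-1/2})$,
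\[
\sup_{h\in\mathcal H_N}\ \max_{\sigma\ \mathrm{discrete}}\big\|(\widehat P^\sigma-P^\sigma)\circ h^{-1}\big\|_1=O_p(n^{-1/2}).
\]

The exact discretization in $\mathcal H_N$ makes \eqref{eq:crit} of order $O_p(n^{-1/2})$. Hence $\|P^\sigma\circ\widehat h^{-1}-\check P^\sigma\|_1=O_p(n^{-1/2})$ for every discrete $\sigma$, including the empty one. By the same VC inequality, the empirical table of $\widehat h(X)$ is within $O_p(n^{-1/2})$ of $P\circ\widehat h^{-1}$, and thus of $\check P$.

Cell probabilities are bounded below uniformly over $\mathcal H_N$. The empirical conditional frequencies are therefore within $O_p(n^{-1/2})$ of the mechanisms of $\check Q$. The law under $\sigma$ is a polynomial in these mechanisms, so the naive plug-in estimator is within $O_p(n^{-1/2})$ of $\check P^\sigma$. The triangle inequality completes the proof.\qed

\end{document}
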